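\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{alg}{Mechanism}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\e}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KP}{\mathrm{KP}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}

\title{Truthful Matching with a Capacity Constraint:\\
A Deterministic Scheme with an ETH-Tight Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform matches $n$ ads of different sizes to positions, subject to a bound on their total size, and every advertiser has a private value for every position. We determine, up to a constant factor in the exponent and assuming the Exponential Time Hypothesis (ETH), how much time a deterministic truthful mechanism needs to obtain a $1-\e$ fraction of the optimal welfare. We give such a mechanism with running time $n^{O(1/\e)}$ times a fixed polynomial in the input length, even when sizes are private. Our main result is that, under ETH, every such mechanism needs an exponent of $\Omega(1/\e)$, even when sizes are public. There is also no deterministic truthful efficient approximation scheme (EPTAS) unless $\mathrm{FPT}=\mathrm{W[1]}$. An EPTAS is known when incentives are ignored, so this separates deterministic truthful mechanisms from algorithms for unit-demand bidders whose values are listed explicitly. The lower bound assumes no structure of the mechanism, such as being maximal-in-range or scalable. We show that truthfulness and approximate efficiency force certain prices to encode the exact optimum of a knapsack problem with $\Theta(1/\e)$ winners.
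\end{abstract}

\section{Introduction}\label{sec:intro}

In the classical position auction \cite{EOS07,Var07}, an efficient allocation is a maximum-weight matching of ads to positions, and the VCG mechanism implements it in polynomial time. Batziou, Birmpas, Chionas and Krysta \cite{BBCK26} study what happens when ads also consume a shared resource, such as space or bandwidth. The matching must then satisfy a knapsack constraint, and exact optimization is NP-hard. For single-parameter advertisers with common click-through rates (CTRs), they give a randomized, universally truthful $4$-approximation. They ask whether randomization can be avoided, whether a truthful approximation scheme exists, and whether CTRs can be allowed to depend on the ad. They also formulate the general problem, with an arbitrary value for each ad in each position, and treat it without incentives.

Without incentives, the general problem has an EPTAS: a $1-\e$ fraction of the optimum can be found in time $f(\e)$ times a fixed polynomial \cite{DKS23}. Without a time limit, VCG is truthful and optimal. This leaves the following question.

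\begin{quote}
\emph{How close to optimal can a deterministic truthful mechanism for capacity-constrained matching be in polynomial time, and does it need more time than an algorithm?}
\end{quote}

There are reasons to expect that incentives cost nothing here. Matching alone can be solved truthfully and exactly, and knapsack alone has a deterministic truthful FPTAS \cite{BKV11}. Unit-demand bidders also admit many truthful mechanisms other than VCG \cite{DG85,AMPP09}, so a lower bound for VCG-based mechanisms would not settle the matter. We show that the combination of matching and knapsack nevertheless has a cost, and we determine it.

\subsection{Contributions}

Throughout, an agent may report any nonnegative rational value for each position, and $|I|$ is the length of the input.

\begin{itemize}
\item In Section~\ref{sec:ptas}, we give a deterministic truthful mechanism that obtains a $1-\e$ fraction of the optimal welfare in time $n^{O(1/\e)}|I|^{O(1)}$ (Theorem~\ref{thm:ptas}). Both values and sizes may be private. Ad-dependent CTRs are a special case, so this answers the three questions of \cite{BBCK26}.

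\item In Section~\ref{sec:exact}, we prove our main technical result (Theorem~\ref{thm:main}). Any deterministic truthful mechanism with guarantee $1-c/r$, for an absolute constant $c>0$, can be used to solve Subset Sum with $r$ summands exactly. The reduction uses public sizes and $r+O(1)$ positions, and it calls only the allocation rule.

\item In Section~\ref{sec:lower}, we derive the lower bounds (Theorem~\ref{thm:lower}). Under ETH, every deterministic truthful mechanism with guarantee $1-\e$ needs time $|I|^{\Omega(1/\e)}$, which matches Theorem~\ref{thm:ptas} up to the constant in the exponent. There is no deterministic truthful EPTAS unless $\mathrm{FPT}=\mathrm{W[1]}$, and no deterministic truthful FPTAS unless $\mathrm{P}=\mathrm{NP}$.
\end{itemize}

The lower bounds use the freedom to report a separate value for each position. They do not apply to the single-parameter model or to randomized mechanisms.

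The main difficulty is the presence of losers. Arguments in the style of Roberts' theorem \cite{Rob79} control how a bid affects prices when the bidder can be made to receive several different outcomes. An approximation guarantee of $1-\e$ can force this for only $O(1/\e)$ agents at a time. A mechanism might use the bids of all the others as side information, for example to choose a scale at which to round. We rule this out by moving the agents one at a time between two auxiliary positions, as in the Towers of Hanoi, while a certain price difference remains exactly constant.

\subsection{Related work}

\paragraph{Ad Auctions with Sizes and Budgeted Matching.}
Besides their truthful mechanism, Batziou et al.\ \cite{BBCK26} give a non-truthful $6$-approximation for general values. The problem is a special case of budgeted matching, which has a PTAS by Berger et al.\ \cite{BBGS11} and an EPTAS by Doron-Arad, Kulik and Shachnai \cite{DKS23}. The schemes of Grandoni et al.\ \cite{GKLV14} for budgeted matching may exceed the budget and are truthful with high probability. Aggarwal et al.\ \cite{ABMMP22} obtain a truthful constant approximation for ads with several formats, in a model with no competition for individual positions.

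\paragraph{Maximal-in-Range Mechanisms.}
Our upper bound optimizes exactly over a fixed set of outcomes and charges VCG payments \cite{NR07}. Serving a few agents exactly and rounding the remaining capacity is an idea of Dobzinski and Nisan \cite{DN10} for multi-unit auctions. Their dynamic program does not handle competition for positions, so we enumerate the ways of dividing the capacity. Our rounding adapts linear grouping \cite{FL81} and the enumeration of Chekuri and Khanna \cite{CK05}. Gupta, Nagarajan and Ravi \cite{GNR10} give a related approximate reduction from a knapsack to polynomially many partition matroids.

\paragraph{Lower Bounds for Truthful Mechanisms.}
Separations between mechanisms and algorithms are known for public projects \cite{PSS08} and for combinatorial auctions with rich valuations \cite{DV12,DSS15,AKSW20}; see also \cite{Dob09}. The auction results rely on bidders who choose among exponentially many bundles. In our setting a bidder has $k+1$ outcomes, where $k$ is the number of positions. The closest results concern multi-unit auctions. Lavi, Mu'alem and Nisan \cite{LMN03} prove hardness for two-bidder mechanisms that always allocate all units. Dobzinski and Nisan \cite{DN15} prove it for \emph{scalable} mechanisms, whose allocation is unchanged when all bids are multiplied by a constant. Like the latter, we study prices and use the approximation guarantee repeatedly. Our Lemma~\ref{lem:cauchy} is a local form of the additivity argument behind Roberts' theorem. We are not aware of an earlier computational separation for welfare maximization with unit-demand bidders.

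\section{Preliminaries}\label{sec:prelim}

An instance has $n$ agents, $k$ positions and a capacity $W$. Agent $i$ has a size $s_i>0$ and a value $v_{ij}\ge0$ for each position $j$. All numbers are rationals written in binary. An allocation is a matching of agents to positions in which the matched agents have total size at most $W$. Its welfare is the sum of the matched values, and $\OPT$ is the maximum welfare. The \emph{outcome} of an agent is her position, or $\emptyset$ if she is unmatched, which has value $0$. Her utility is her value minus her payment.

Values are private, and sizes are public unless we say otherwise. With \emph{private sizes}, agent $i$ also reports $s_i$. The mechanism then gives each winner a position and an amount of capacity, with total at most $W$. She has value $v_{ij}$ for position $j$ if this amount is at least her true size, and value $0$ otherwise.

\begin{definition}
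A deterministic mechanism is \emph{truthful} if reporting her true type maximizes each agent's utility, whatever the others report. It is a \emph{$(1-\e)$-approximation} if its welfare is at least $(1-\e)\OPT$ on every input. A scheme that takes $\e$ as input is a \emph{PTAS} if it runs in polynomial time for each fixed $\e$, an \emph{EPTAS} if it runs in time $f(\e)|I|^{O(1)}$ for a computable $f$, and an \emph{FPTAS} if it runs in time $(|I|/\e)^{O(1)}$.
\end{definition}

We use truthfulness only through the taxation principle.

\begin{observation}[Menus]\label{obs:menu}
Fix a truthful mechanism, an agent, the bids of the others, and a set $D$ of her bids. There are prices $q_\omega$, finite exactly for the outcomes $\omega$ that she can obtain with a bid in $D$, such that every bid $v\in D$ receives a maximizer of $v(\omega)-q_\omega$. In particular, if $v$ receives $\omega$ and $v'$ receives $\omega'$, then $(v'-v)(\omega')\ge(v'-v)(\omega)$.
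\end{observation}

In $r$-SUM, we are given $m$ nonnegative integers and a target, and we ask whether exactly $r$ of the integers sum to the target. We use three known facts.
\begin{enumerate}[label=(H\arabic*)]
\item Under ETH, there is $\delta_0>0$ such that, for every sufficiently large fixed $r$, $r$-SUM on integers with $O(r\log m)$ bits cannot be solved in time $O(m^{\delta_0r})$ \cite{PW10}; see also \cite[Section~1]{ALW14}.
\item The problem is W[1]-hard with parameter $r$ \cite{DF95,ALW14}.
\item It is NP-hard when $r$ is part of the input, since Subset Sum reduces to it.
\end{enumerate}
We write $y^+=\max(y,0)$, $x(X)=\sum_{i\in X}x_i$ and $\|x\|=\max_i|x_i|$.

\section{Warm Up: A Deterministic Truthful Approximation Scheme}\label{sec:ptas}

If the capacity is divided in advance into \emph{slots} that hold one ad each, the best allocation can be found by a flow computation. We show that a small family of divisions suffices, and that it can be chosen without looking at the reports.

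Assume $n\ge2$ and let $d=\min(\lceil2/\e\rceil,n)$. Let $E$ be the least integer with $(1+\frac1{2d})^{-E}\le\frac1{4dn}$. The \emph{grid} consists of $0$ and the numbers $(1+\frac1{2d})^{-h}$ for $h=0,\dots,E$. Partition $\{1,\dots,n\}$ into consecutive \emph{blocks}, where a block that starts at $h$ ends at $\min(h+\lfloor h/d\rfloor,n)$. Let $\Gamma$ be the set of non-increasing sequences $(\gamma_1,\dots,\gamma_n)$ of grid values that are constant on each block and sum to at most $1$.

The starting points of consecutive blocks grow by a factor of at least $1+1/d$. So there are $O(d\log n)$ blocks, and there are also $O(d\log n)$ grid values. Counting monotone sequences gives $|\Gamma|\le2^{O(d\log n)}=n^{O(d)}$, and $\Gamma$ can be listed in time $n^{O(d)}$.

\begin{definition}
A \emph{layout} consists of $d$ \emph{head slots}, with arbitrary capacities $c_1,\dots,c_d\ge0$ such that $R=W-\sum_hc_h\ge0$, and $n$ \emph{tail slots} with capacities $R\gamma_1,\dots,R\gamma_n$ for some $\gamma\in\Gamma$.
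\end{definition}

\begin{lemma}\label{lem:layout}
Every allocation has a subset of winners who contribute at least a $1-\e$ fraction of its welfare and fit into distinct slots of some layout.
\end{lemma}

\begin{proof}
If $d=n$, the head slots suffice. Otherwise, rank the winners by non-increasing size, split the ranks into residue classes modulo $d$, and delete the class of least value. Give each survivor of rank at most $d$ a head slot of exactly her size, and give unused head slots capacity $0$. Let $T$ be the set of the other survivors. We may assume that $T\ne\emptyset$.

Divide the ranks into consecutive groups of $d$. The deleted agent in one group is at least as large as every agent in the next. Hence the deleted agents have total size at least $s(T)/d$, and $R\ge(1+1/d)s(T)$. Round each ratio $s_i/R$, $i\in T$, up to the grid. Call the results $\hat\gamma_1\ge\hat\gamma_2\ge\cdots$, padded with zeros. Then
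\[
\sum_h\hat\gamma_h\le\Bigl(1+\frac1{2d}\Bigr)\frac d{d+1}+\frac1{4d}\le1 .
\]
Let $\gamma_h=\hat\gamma_{h'}$, where $h'$ is the last index of the block containing $h$. Since $h\le h'\le h+\lfloor h/d\rfloor$, we have $\gamma\in\Gamma$ and $\gamma_h\ge\hat\gamma_{h+\lfloor h/d\rfloor}$.

Now rank $T$ by non-increasing size, and again delete the least valuable residue class modulo $d$. The $h$-th survivor has rank at least $h+\lfloor h/d\rfloor$ in $T$, so she fits into tail slot $h$. The two deletions retain at least a fraction $(1-1/d)^2\ge1-\e$ of the welfare.
\end{proof}

\begin{alg}\label{alg:ptas}
Enumerate the layouts in which every head capacity is $0$ or a reported size. For each of them, find a maximum-welfare assignment of distinct positions and distinct slots to a set of agents, such that each agent fits into her slot.

\textbf{Output}: The best assignment found, with ties broken in a fixed way. Agent $i$ pays the welfare found when her values are set to $0$, minus the welfare of the other agents in the output.
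\end{alg}

\begin{theorem}\label{thm:ptas}
Mechanism~\ref{alg:ptas} is a deterministic, truthful and individually rational $(1-\e)$-approximation with nonnegative payments, even with private sizes. It runs in time $n^{O(1/\e)}|I|^{O(1)}$.
\end{theorem}

\begin{proof}
Consider the set of all layouts, together with all assignments of distinct positions and slots to agents. This set does not depend on the reports. We claim that the mechanism maximizes reported welfare over it. Given any element of the set, remove the agents who do not fit. Then shrink each head slot to the reported size of its occupant, or to $0$ if it is empty. This can only increase $R$, so the tail occupants still fit. The welfare is unchanged, and the new layout is enumerated.

The mechanism is therefore VCG with Clarke payments on a fixed range, which gives the incentive and payment properties. Lemma~\ref{lem:layout} gives the approximation. There are at most $(n+1)^d|\Gamma|$ enumerated layouts. For each, the best assignment is a maximum-profit integral flow through three layers of unit-capacity vertices: slots, agents and positions. A slot is joined to the agents who fit into it, and the arc from agent $i$ to position $j$ has profit $v_{ij}$.
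\end{proof}

Taking $v_{ij}=v_ia_{ij}$ for public CTRs $a_{ij}$ gives a deterministic monotone PTAS for single-parameter agents with ad-dependent CTRs.

\section{From Approximate Welfare to Exact Prices}\label{sec:exact}

Mechanism~\ref{alg:ptas} solves the problem exactly when the optimum has at most $d$ winners. We now show that no deterministic truthful mechanism can avoid a computation of this kind.

Fix positive integers $s_1,\dots,s_m\le B$ and $r\le m$. For $x\in\mathbb{R}^m_{\ge0}$, let
\[
\cF=\{X\subseteq\{1,\dots,m\}:|X|\le r,\ s(X)\le B\},\qquad
\KP(x)=\max_{X\in\cF}x(X).
\]
Thus $\KP(s)=B$ if and only if at most $r$ of the integers sum to $B$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Given access to the allocation rule of any deterministic truthful $(1-\e)$-approximation for public sizes, with $\e\le c/r$, one can compute $\KP(s)$ in deterministic polynomial time. The computation makes $O(m(m+\log B))$ calls, each with $m+158$ agents, $r+O(1)$ positions, and numbers of $O(m+\log B)$ bits.
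\end{theorem}

\paragraph{Roadmap.}
We add a constant number of agents to the knapsack instance. One of them, the \emph{pivot}, decides through her choice of position which resources remain for the original agents (Section~\ref{sec:instance}). A difference $\Phi$ between two of her prices approximates $\KP$, up to a shift. We show that $\Phi$ does not depend on the scale of the added agents (Section~\ref{sec:scale}). We then show that it has a rigid form as a function of the bid of any agent who currently leads the competition for an auxiliary position (Section~\ref{sec:menu}). The central step is that any agent can be brought into this role without changing $\Phi$ (Section~\ref{sec:move}). Finally, an approximation of $\KP$ that has this form in every coordinate is exact, up to fixed weights (Section~\ref{sec:finish}).

\subsection{The Instance}\label{sec:instance}

Let $(n_0,\dots,n_5)=(17,19,23,29,31,37)$, let $P$ be the product of these primes, and let $L=10^4$. Put $\eta=2L^3P\e$ and $c=1/(2\cdot10^5L^3P)$, so that
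\[
\eta\le\frac1{10^5\,r}.
\]

\paragraph{Positions.}
There are $r$ \emph{common} positions, a \emph{gate} $g$, a \emph{spare} position $o$, five \emph{special} positions $1,\dots,5$, and twelve \emph{ends} $\lambda_j,\rho_j$ for $j=0,\dots,5$. For each such $j$, \emph{track $j$} is a sequence of $n_j+1$ distinct positions from $\lambda_j$ to $\rho_j$. Its interior consists of the ten other ends, all special positions other than $j$, and as many new positions as are needed to reach this length.

\paragraph{Agents.}
There are \emph{players} $0,\dots,m$ with sizes $s_0=B,s_1,\dots,s_m$, and a \emph{pivot} of size $1$. For each $j=0,\dots,5$, \emph{team $j$} consists of $n_j$ \emph{guards} of size $(B+2)P/n_j$. There are $156$ guards in all. The $h$-th guard of a team \emph{wants} the $h$-th and $(h+1)$-th positions of its track. The capacity is $W=(B+2)P+B+1$.

\paragraph{States.}
The gate, the spare position and the ends are called \emph{states}. These are the positions on which the pivot will bid. Each state has a \emph{standard placement} of the guards. In state $\lambda_j$ or $\rho_j$, team $j$ occupies the other $n_j$ positions of its track, in order. In states $g$ and $o$, the placement is that of state $\rho_0$.

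The pivot and a standard placement leave capacity exactly $B$. Special position $j$ is left free only in states $\lambda_j$ and $\rho_j$. For $j=1,\dots,5$, we refer to $\lambda_j$ as \emph{state $j$}.

\paragraph{Bids.}
Let $t>0$ be a rational \emph{scale}. The \emph{nominal bid} of a guard of team $j$ on a position she wants is $t(L^2P/n_j-\pi)$. The penalty $\pi$ is $0$ in the interior of her track and $2L$ at its ends, except that team $0$ has penalty $L$ at $\lambda_0$. Let $tC_\sigma$ be the nominal value of the standard placement in state $\sigma$. A bid profile is \emph{admissible at scale $t$} if it has the following form, with all unmentioned bids equal to $0$.
\begin{itemize}
\item Each guard's bids on her two wanted positions differ from nominal by less than $t$.
\item Player $0$ bids $z$ on the gate, and player $i\ge1$ bids $x_i$ on every common position. The vector $b=(z,x)$ satisfies $|b|:=z+r\|x\|\le t/100$. We write $b_i$ for the coordinate of player $i$.
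\item Each player $i$ bids $w_{ij}\le100t$ on special position $j$.
\item The pivot's bid is described by numbers $u_\sigma\in[-100t,100t]\cup\{-\infty\}$, not all infinite. On state $\sigma$ she bids $t(L^3P-C_\sigma)+u_\sigma$ if $u_\sigma$ is finite, and $0$ otherwise.
\end{itemize}
Let $V_\sigma\in[0,101t]$ be the maximum welfare of the players using the capacity and positions left in state $\sigma$.

\begin{lemma}\label{lem:states}
On an admissible profile, the pivot receives a state $\sigma$ with $u_\sigma$ finite, and the guards are in its standard placement. If the guards bid nominally, the welfare $V$ of the players satisfies
\begin{equation}\label{eq:apx}
u_\sigma+V\ge\max_{\sigma'}(u_{\sigma'}+V_{\sigma'})-\eta t .
\end{equation}
For other admissible bids of the guards, this holds with an additional error of $74t$.
\end{lemma}

\begin{proof}
Give a guard of team $j$ weight $P/n_j$. The guards in any allocation have total weight at most $P$, so there are at most $37$ of them. The players contribute at most $501t$. Thus $\OPT\le2L^3Pt$, and the mechanism loses at most $\eta t$. Without the pivot's value, the welfare is at most $(L^2P+538)t$, far below each of her positive bids. So she receives a state $\sigma$ with $u_\sigma$ finite.

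We claim that any non-standard placement avoiding $\sigma$ has nominal value at most $t(C_\sigma-L)$. If the guards on wanted positions have total weight at most $P-1$, their value is at most $tL^2(P-1)$, which suffices. Otherwise $\sum_jm_jP/n_j=P$, where $m_j$ counts these guards in team $j$. Reducing modulo $n_j$ shows that $n_j$ divides $m_j$. So they form one full team, and no other guard is placed.

A full team omits exactly one position of its track, and this determines its placement. For $j\ge1$, its total penalty is $2L$ if it omits an end and $4L$ otherwise. For $j=0$, the penalty is $L$ if it omits $\rho_0$, $2L$ if it omits $\lambda_0$, and $3L$ otherwise. If $\sigma$ is an end, every team must omit $\sigma$. The standard placement then has penalty at most $2L$, and the others have at least $3L$. If $\sigma\in\{g,o\}$, the standard placement has penalty $L$, and the others have at least $2L$. This proves the claim.

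Replacing a non-standard placement by the standard one and removing all players would gain at least $(L-74-501)t>\eta t$. So the placement is standard. With nominal bids, the total welfare is then $tL^3P+u_\sigma+V$, which gives \eqref{eq:apx}. Other admissible bids change the value of each placement by at most $37t$.
\end{proof}

Fix admissible bids of the guards and players. The pivot can obtain any state by bidding on it alone, so she has a finite price $q_\sigma$ for it. Define
\[
F_\sigma=t(L^3P-C_\sigma)-q_\sigma,\qquad \Phi=F_g-F_o=q_o-q_g .
\]
The state that she receives maximizes $u_\sigma+F_\sigma$. Apply Lemma~\ref{lem:states} with only $u_\sigma$ and $u_{\sigma'}$ finite, and vary their difference. This gives $|F_\sigma-F_{\sigma'}|<200t$ in general and, for nominal guards,
\begin{equation}\label{eq:F}
\bigl|(F_\sigma-F_{\sigma'})-(V_\sigma-V_{\sigma'})\bigr|\le\eta t .
\end{equation}

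\subsection{Changing the Scale}\label{sec:scale}

The next two lemmas turn the incentives of the other agents into constraints on the pivot's prices.

\begin{lemma}\label{lem:swap}
Suppose that a guard or player changes her bid from $v$ to $v'$, both admissible, and that this changes $F$ to $F'$. Suppose that $(v'-v)(\omega)>(v'-v)(\omega')$ whenever $\omega$ is an outcome she can receive in state $\sigma$ with bid $v$, and $\omega'$ is one she can receive in state $\sigma'$ with bid $v'$. Then $F'_\sigma-F'_{\sigma'}\ge F_\sigma-F_{\sigma'}$.
\end{lemma}

\begin{proof}
Otherwise, choose $u$ finite only on $\sigma,\sigma'$, with $F'_\sigma-F'_{\sigma'}<u_{\sigma'}-u_\sigma<F_\sigma-F_{\sigma'}$. The state is $\sigma$ under $v$ and $\sigma'$ under $v'$. This contradicts Observation~\ref{obs:menu}.
\end{proof}

\begin{lemma}\label{lem:cauchy}
Let $\varphi_1,\varphi_2$ be real functions on the rational points $(y_1,y_2)$ of an open rectangle. Put $y_3=y_1-y_2$ and $\varphi_3=\varphi_1-\varphi_2$. Suppose that $y_h<y'_h$ implies $\varphi_h(y)\le\varphi_h(y')$, for $h=1,2,3$. Then there are constants $\alpha,c_1,c_2$ with $\varphi_1=\alpha y_1+c_1$ and $\varphi_2=\alpha y_2+c_2$.
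\end{lemma}

\begin{proof}
For real $\xi$ in the open interval spanned by $y_h$, let $\bar\varphi_h(\xi)=\sup\{\varphi_h(y):y_h<\xi\}$. This is finite and non-decreasing, and $\varphi_h(y)\to\bar\varphi_h(\xi)$ whenever $y_h$ tends to $\xi$ strictly from below. Any real point $(\xi_1,\xi_2)$ of the rectangle can be approached by rational points for which all three coordinates converge from below, by staying close to $(\xi_1-2\delta,\xi_2-\delta)$ as $\delta\downarrow0$. Hence $\bar\varphi_1(\xi_1)-\bar\varphi_2(\xi_2)=\bar\varphi_3(\xi_1-\xi_2)$. It follows that
\[
\bar\varphi_1(\xi_1+\delta)-\bar\varphi_1(\xi_1)=\bar\varphi_2(\xi_2+\delta)-\bar\varphi_2(\xi_2)
\]
whenever both sides are defined. For small $\delta$, this increment depends only on $\delta$. It is additive and monotone in $\delta$, so it equals $\alpha\delta$. Thus $\bar\varphi_1$ and $\bar\varphi_2$ are affine with slope $\alpha$. Finally, $\bar\varphi_h(y_h)\le\varphi_h(y)\le\bar\varphi_h(\xi)$ for all $\xi>y_h$, so $\varphi_h(y)=\bar\varphi_h(y_h)$.
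\end{proof}

\begin{lemma}\label{lem:scale}
Fix the bids $(w,b)$ of the players, and let the guards bid nominally. Then $\Phi$ is the same at all scales at which $(w,b)$ is admissible.
\end{lemma}

\begin{proof}
First fix a scale $t$ and admissible bids of all guards but one. Let $(y_1,y_2)$ be the two bids of the remaining guard. The state determines whether she receives her first position, her second position or nothing, and each case occurs. If states $\sigma_1,\sigma_2,\sigma_0$ give these three outcomes, then Lemmas~\ref{lem:swap} and~\ref{lem:cauchy} apply to $\varphi_h=F_{\sigma_h}-F_{\sigma_0}$.

States $g$ and $o$ give her the same outcome. Choose states $\sigma,\sigma'$ that give the other two, and apply the preceding conclusion to $\{g,\sigma,\sigma'\}$ and to $\{o,\sigma,\sigma'\}$. The slope $\alpha$ is the same in both applications, because it is determined by $F_\sigma-F_{\sigma'}$. Hence $F_g-F_o$ does not depend on her bid.

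If $t\le t'\le t(1+1/(L^2P))$, the nominal bids at scale $t'$ are admissible at scale $t$. Changing to them one guard at a time preserves $q_o-q_g$. Finitely many such steps reach any larger scale.
\end{proof}

From now on the guards bid nominally, and we write $\Phi(w,b)$ without mentioning the scale.

\subsection{The Menu of a Single Player}\label{sec:menu}

Fix a scale $t$. Admissible bids of the players are \emph{low} if they are less than $5t$ on positions $1,2,3$ and equal to $0$ on positions $4,5$. We use positions $4$ and $5$ only to learn a player's menu. Since her menu does not depend on her own bid, what we learn by letting her bid high on them remains true when she does not.

Let $\Sigma=\{1,2,3,g,o\}$. Let $\cU$ be the set of pivot bids with $u_\sigma\in[-10t,10t]$ for $\sigma\in\Sigma$, $u_4=-50t$, and $u_\sigma=-\infty$ for all other states. For $\sigma\in\Sigma$, let $u^\sigma\in\cU$ equal $10t$ on $\sigma$ and $-10t$ on the rest of $\Sigma$. For low bids, we have $V_\sigma\le5.01t$ for every $\sigma$. So by \eqref{eq:apx}, the state lies in $\Sigma$ under every $u\in\cU$, and it is $\sigma$ under $u^\sigma$.

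Fix a player $i$ and low bids of the other players. For a low bid $v$ of player $i$, let $(v,y_4,y_5)$ be the same bid with values $y_4,y_5\in[0,100t]$ on positions $4,5$. For $u\in\cU$, let $q(u)$ be her menu over all bids of this form, and put
\[
U_u(v)=\max_{\omega\ne4}\bigl(v(\omega)-q_\omega(u)\bigr).
\]
This is her utility when she has the low value vector $v$ and reports it. Note that $q_5(u)=\infty$.

\begin{lemma}\label{lem:menu}
There are a number $\alpha\in[1-\eta,1+\eta]$ and functions $G_\sigma(v)$, $\sigma\in\Sigma$, and $\kappa(u)$ such that, for all low $v$ and all $u\in\cU$,
\begin{equation}\label{eq:menu}
\alpha\,U_u(v)=\max_{\sigma\in\Sigma}\bigl(u_\sigma+G_\sigma(v)\bigr)+\kappa(u).
\end{equation}
Moreover, $|G_\sigma(v)-G_{\sigma'}(v)|<6t$. These objects depend only on $t$, $i$ and the bids of the other players.
\end{lemma}

\begin{proof}
Consider the bids $(v,y_4,y_5)$ with $y_4,y_5\in(30t,100t)$. By \eqref{eq:apx}, player $i$ receives position $4$ in state $4$ and position $5$ in state $5$. In a state $\sigma\in\Sigma$ she receives neither. For fixed $v$, Lemmas~\ref{lem:swap} and~\ref{lem:cauchy} give
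\[
F_4-F_\sigma=\alpha y_4-G_\sigma(v),\qquad F_4-F_5=\alpha(y_4-y_5)+c_0,
\]
for suitable numbers $G_\sigma(v)$ and $c_0$. The second formula shows that $\alpha$ does not depend on $\sigma$. It does not depend on $v$ either. Indeed, by Lemma~\ref{lem:swap}, $F_4-F_5$ weakly increases whenever $y_4-y_5$ strictly increases, even if $v$ changes at the same time. So the affine functions for any two bids $v$ coincide.

In this range, $V_4-y_4$ and $V_\sigma$ are independent of $y_4$, and $V_\sigma\le5.01t$ for $\sigma\in\Sigma$. Thus \eqref{eq:F} gives both $|\alpha-1|\le\eta$ and $|G_\sigma-G_{\sigma'}|<6t$.

Now fix $u\in\cU$. By \eqref{eq:apx}, the state is $4$ when $y_4=99t$, and it is not $4$ when $y_4=31t$. We compute the switching point in two ways. By the pivot's menu, it satisfies $u_4+\alpha y_4=\max_{\sigma\in\Sigma}(u_\sigma+G_\sigma(v))$. By the menu of player $i$, who receives position $4$ exactly in state $4$, it satisfies $y_4=q_4(u)+U_u(v)$. This proves \eqref{eq:menu} with $\kappa(u)=-u_4-\alpha q_4(u)$.
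\end{proof}

Taking $u=u^\sigma$ in \eqref{eq:menu} gives
\begin{equation}\label{eq:G}
G_\sigma(v)=\alpha\,U_{u^\sigma}(v)+\text{constant}.
\end{equation}
Under $u^\sigma$, the state is $\sigma$ or $4$ for every bid $(v,y_4,y_5)$. So no special position other than $\sigma$ and $4$ has a finite price. This has two consequences.
\begin{enumerate}[label=(M\arabic*)]
\item $G_g$ and $G_o$ depend on $v$ only through $b_i$.
\item Fix $b_i$. For $j\in\{1,2,3\}$, there is a \emph{threshold} $\tau_{ij}\in[-\infty,\infty]$ that does not depend on the special bids of player $i$. Under $u^j$ she receives $j$ if $w_{ij}>\tau_{ij}$, and she does not if $w_{ij}<\tau_{ij}$. The function $G_j$ depends only on $w_{ij}$. It is continuous, constant below $\tau_{ij}$, and has slope $\alpha$ above it.
\end{enumerate}

Let $\mu_j=\max_iw_{ij}$, and call player $i$ a \emph{contender} for $j$ if $w_{ij}\ge\mu_j-t/50$. Non-special positions contribute at most $t/100$ to the players' welfare. So if $\mu_j>t/50$, then \eqref{eq:apx} implies that position $j$ goes to a contender whenever the state is $j$. In particular, if the highest bid of the \emph{other} players on $j$ is $\mu\le4t$, then
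\begin{equation}\label{eq:tau}
\tau_{ij}\le\mu+t/50,\qquad\text{and}\qquad \tau_{ij}\ge\mu-t/50\ \text{ if }\mu\ge t/2 .
\end{equation}

\begin{definition}
In a low profile, player $i$ is \emph{tied} on $j\in\{1,2,3\}$ if $w_{ij}=\tau_{ij}$. If $\mu_j\ge t/2$ and no contender is tied on $j$, then the player who receives $j$ under $u^j$ is the \emph{leader} of $j$.
\end{definition}

The functions $G_\sigma$ were read off the pivot's prices at other profiles. For a leader, they also give the pivot's prices at the actual profile.

\begin{lemma}\label{lem:leader}
If player $\ell$, with bid $v$, is the leader of a position $j$, then her functions $G$ satisfy $F_\sigma-F_{\sigma'}=G_\sigma(v)-G_{\sigma'}(v)$ for all $\sigma,\sigma'\in\Sigma$.
\end{lemma}

\begin{proof}
The leader is a contender and is not tied, so $w_{\ell j}>\tau_{\ell j}$. Let $u\in\cU$. All maxima below are over $\Sigma$.

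Suppose that $j$ is the unique maximizer of $u_\sigma+G_\sigma(v)$. By \eqref{eq:menu} and (M2), a small decrease of $w_{\ell j}$ decreases $U_u(v)$. So $j$ is the only optimal outcome for $\ell$, and she receives it. The state is therefore $j$, and $j$ maximizes $u_\sigma+F_\sigma$.

Conversely, suppose that $j$ is the unique maximizer of $u_\sigma+F_\sigma$. Then the state is $j$, and some contender $i$ receives position $j$. Every small increase of $w_{ij}$ increases her utility $U_u$. By \eqref{eq:menu}, (M1) and (M2) for player $i$, this requires both that $w_{ij}\ge\tau_{ij}$ and that $j$ attains the maximum in \eqref{eq:menu}. She is not tied, so she receives $j$ under $u^j$. Thus $i=\ell$, and $j$ maximizes $u_\sigma+G_\sigma(v)$.

Fix $\sigma\in\Sigma\setminus\{j\}$. Set $u_j=0$, let $u_\sigma$ vary, and set the other coordinates in $\Sigma$ to $-10t$. All differences of $F$ and of $G$ on $\Sigma$ are less than $6t$ in absolute value. The two implications show that $u_\sigma$ can never lie strictly between $F_j-F_\sigma$ and $G_j(v)-G_\sigma(v)$. So these numbers are equal.
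\end{proof}

Together with (M1), this gives the rule for moving a player.

\begin{corollary}\label{cor:move}
Suppose that two low profiles differ only in the special bids of one player, and that she is the leader of some position in each. Then they have the same $\Phi$.
\end{corollary}

\subsection{Moving the Players}\label{sec:move}

A profile has at most three leaders, and the mechanism decides who they are. We need a single function of $b$ to which Lemma~\ref{lem:leader} applies for every player. Let $Z(t)$ be the special bids in which player $i$ bids $2^{i+1}t$ on position $3$, for $i=0,\dots,m$, and $0$ on the other special positions. Powers of two below may have negative exponents.

\begin{lemma}\label{lem:hanoi}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The value $\Psi(b):=\Phi(Z(t),b)$ is the same for all powers of two $t\ge100|b|$.
\item Fix a power of two $t_0$, a player $\ell$, and finitely many vectors $b$ with $|b|\le t_0/100$. There are special bids $w$ such that, for each of these vectors, $(w,b)$ is low at scale $t_0$, player $\ell$ is the leader of position $3$, and $\Phi(w,b)=\Psi(b)$.
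\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t_0$, $\ell$ and one vector $b$ with $|b|\le t_0/100$. We construct a sequence of moves to which Corollary~\ref{cor:move} applies. Randomness is used only to show that ties can be avoided. Let $H$ be a large integer. To \emph{draw} from an interval means to choose a uniformly random multiple of $1/H$ in it. At scale $t$, put $\delta=t/(100(m+1))$.

At all times, each player has a positive bid on exactly one special position, and we say that she is \emph{on} it. We start at scale $t_0$. Player $\ell$ is on position $3$ with bid $t_0$. Every other player is on position $1$, with a bid drawn independently from $(t_0,t_0+\delta)$. Call these random special bids $w$. Their distribution does not depend on $b$. Player $\ell$ is the only contender for position $3$, and she is its leader by \eqref{eq:tau}.

\emph{Rounds.} A round at scale $t$ begins as follows. One of positions $1,2$, the \emph{source}, holds only bids in $[0.9t,1.1t]$. The other, the \emph{target} $j$, is empty. All bids on position $3$ are at most $t$. The round may have one \emph{designated} player.

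In the first round, we begin by moving $\ell$ from position $3$. In every round, we then repeatedly move the leader of the source until the source is empty. A player $i$ is moved as follows.
\begin{itemize}
\item If she is designated, she goes to position $3$ with bid $2t$.
\item Otherwise she goes to the target. Her bid is drawn from $(2t,2t+\delta)$ if the target is empty, and from $(\tau_{ij},\tau_{ij}+\delta)$ if it is not.
\end{itemize}
The next round has scale $2t$, with source and target exchanged. The process \emph{fails}, and stops, if a player on position $1$ or $2$ is ever tied on it at the current scale.

\emph{The moves preserve $\Phi$.} Suppose that the process has not failed. We check by induction that the profiles stay low. The moving player is a leader before her move. Her new bid is strictly above her threshold, by construction or by \eqref{eq:tau}, and if she goes to position $3$ she is its only contender. So she is also a leader after the move, and Corollary~\ref{cor:move} applies.

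Although \eqref{eq:tau} allows an error of $t/50$ for each arrival at the target, these errors do not accumulate. After the first arrival, \eqref{eq:F} gives $F_j-F_o\le2t+\delta+t/50$. By Lemma~\ref{lem:leader}, (M1) and (M2), each later arrival raises $F_j-F_o$ by at most $\alpha\delta\le2\delta$. The designated move does not change it. Hence $F_j-F_o\le2.04t$ throughout the round, and \eqref{eq:F} gives
\[
2t\le\mu_j\le V_j\le F_j-F_o+V_o+\eta t\le2.06t .
\]
By \eqref{eq:tau}, the next bid on the target lies in $[1.98t,2.09t]$. This completes the induction. It also shows that the next round begins as required. By Lemma~\ref{lem:scale}, the change of scale between rounds preserves $\Phi$.

\emph{The schedule.} For $e\in\{0,1\}$, run $e$ rounds with no designated player, followed by $m+1$ rounds that designate players $0,1,\dots,m$ in order. Unless it fails, this process ends at $Z(2^et_0)$.

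\emph{Failure is unlikely.} In this paragraph, the implicit constants are independent of $H$. The process makes $O(1)$ draws, and it is determined by them. Each draw lies in a fixed set of $O(H)$ numbers, and takes any given value with conditional probability $O(1/H)$.

Consider a failure after exactly $h$ draws. Record the current scale, the tied player, the position of each player, and the index of the draw (or the deterministic value) that gives each current bid. There are $O(1)$ possible records. A threshold does not depend on the player's own special bids. So a record, together with the $h-1$ draws other than the tied player's current bid, determines her threshold, and hence determines the remaining draw. There are therefore $O(H^{h-1})$ failing sequences of $h$ draws, each of probability $O(H^{-h})$. The process fails with probability $O(1/H)$.

\emph{Conclusion.} Run both schedules from the same $w$. With probability $1-O(1/H)$,
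\[
\Phi(Z(t_0),b)=\Phi(w,b)=\Phi(Z(2t_0),b).
\]
The outer terms are not random, which proves (a). A union bound over the finitely many vectors $b$ proves (b).
\end{proof}

\subsection{Exactness}\label{sec:finish}

We now study $\Psi(z,x)$ for $z>0$ with $z\ge2r\|x\|$. In this range $\KP(x)\le z/2$. In state $g$, the gate is taken and $V_g=\KP(x)$. In state $o$, player $0$ can use the gate and all the remaining capacity, so $V_o=z$.

\begin{lemma}\label{lem:shape}
There are a constant $\beta$, weights $\alpha_1,\dots,\alpha_m\in[1-\eta,1+\eta]$, and a function $f$ on $\mathbb{Q}^m_{\ge0}$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\Psi(z,x)=f(x)-\beta z$ whenever $z>0$ and $z\ge2r\|x\|$;
\item $|f(x)-\KP(x)|\le1200\eta r\|x\|$;
\item for each $i$ and $x_{-i}$, there is $\theta\in[0,\infty)$ such that $f(x_i,x_{-i})=f(0,x_{-i})+\alpha_i(x_i-\theta)^+$ for all $x_i$.
\end{enumerate}
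\end{lemma}

\begin{proof}
We use scales that are powers of two in $[150z,600z]$. They satisfy $|b|\le t/100$. At such a scale, \eqref{eq:apx} shows that the players' welfare in state $o$ exceeds $z/2$. So player $0$ receives the gate in that state, and the other players receive nothing. Choosing a scale of at most $300z$ in Lemma~\ref{lem:hanoi}(b), and applying \eqref{eq:F}, gives
\begin{equation}\label{eq:Psi}
|\Psi(z,x)-\KP(x)+z|\le300\eta z .
\end{equation}
Consider finitely many vectors $b$ that differ only in $b_i$. By Lemma~\ref{lem:hanoi}(b) with $\ell=i$, Lemma~\ref{lem:leader} and \eqref{eq:G}, on these vectors
\begin{equation}\label{eq:diff}
\Psi=\alpha\,(U_{u^g}-U_{u^o})+\text{constant},
\end{equation}
where $\alpha\in[1-\eta,1+\eta]$ and the two menus of player $i$ are the same for all the vectors.

First let $i\ge1$, with $x_i\in[0,z/(2r)]$. Under $u^o$ she receives nothing, so $U_{u^o}$ is constant. The utility $U_{u^g}$ is a maximum of constants and terms $x_i-q_\omega$. So on every finite set of values that contains $0$,
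\[
\Psi(z,x)=\Psi(z,(0,x_{-i}))+\alpha(x_i-\theta)^+
\]
for some $(\alpha,\theta)\in[1-\eta,1+\eta]\times[0,z/(2r)]$. By compactness, one pair works for all rational $x_i$ in the interval. In particular, $\Psi$ is $2$-Lipschitz in each $x_i$.

Next let $i=0$, with $z$ in an interval $[z_1,2z_1]$ of the allowed range. A scale in $[300z_1,600z_1]$ serves the whole interval. Under $u^g$, player $0$ receives an outcome of value $0$, so $U_{u^g}$ is constant. Under $u^o$ she receives the gate, so $U_{u^o}-z$ is constant. By \eqref{eq:diff}, $\Psi$ is affine in $z$ on every finite subset of the interval. These intervals overlap, so $\Psi(z,x)=f(x)-\beta(x)z$ on the whole range. Letting $z\to\infty$ in the Lipschitz bound shows that $\beta$ does not depend on $x$. This proves (i).

Letting $z\to\infty$ in \eqref{eq:Psi} gives $|\beta-1|\le300\eta$. Thus $|f(x)-\KP(x)|\le600\eta z$, and letting $z$ decrease to $2r\|x\|$ gives (ii).

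By (i), $f$ has the form $f(0,x_{-i})+\alpha(x_i-\theta)^+$ on every bounded interval of values of $x_i$. By (ii) and $\KP(x)\ge\|x\|$, it is unbounded in $x_i$. So it has this form on the whole half-line, with finite $\theta$. The slope is $\lim_{x_i\to\infty}f(x)/x_i$, which does not depend on $x_{-i}$ because $f$ is Lipschitz. This proves (iii).
\end{proof}

The last ingredient does not involve mechanisms.

\begin{lemma}\label{lem:rigid}
Let $f:\mathbb{R}^m_{\ge0}\to\mathbb{R}$ satisfy $|f(y)-\KP(y)|\le\|y\|/10$. Suppose that for each $i$ and $y_{-i}$, there is $\theta\ge0$ with $f(y_i,y_{-i})=f(0,y_{-i})+(y_i-\theta)^+$ for all $y_i$. Then $f=\KP$.
\end{lemma}

\begin{proof}
We have $f(0)=0$, and $f$ is non-decreasing and $1$-Lipschitz in each coordinate.

\emph{Step 1: $f(y)=y(X)$ if $y$ is supported on a nonempty set $X\in\cF$.} Consider the open convex cone in $\mathbb{R}^X$ where the coordinates are positive and the largest is less than twice the smallest. In this cone, setting $y_i$ to $0$ decreases $f$ by at least $y_i-\|y\|/5>0$. So $y_i>\theta$, and every partial derivative is $1$. Hence $f(y)-y(X)$ is constant on the cone, and the constant is $0$, by letting $y\to0$.

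Now let $y$ be any vector supported on $X$, and let $h=\|y\|$. Comparing with $0$ gives $f(y)\le y(X)$. Comparing with the vector that equals $h$ on $X$ gives $f(y)\ge h|X|-\sum_{i\in X}(h-y_i)=y(X)$.

By monotonicity, Step 1 implies that $f\ge\KP$ everywhere.

\emph{Step 2: $f\le\KP$.} Let $y\ne0$ and $h=\|y\|$. Visit the coordinates in order. If $y_i$ is at least its current $\theta$, increase it by $h$, which increases $f$ by $h$. Otherwise set it to $0$, which leaves $f$ unchanged. Let $X$ be the set of increased coordinates, and $y'$ the final vector. Then $f(y')=f(y)+h|X|$ and $\|y'\|\le2h$.

If $X\notin\cF$, then every member of $\cF$ misses an element of $X$, since $\cF$ is closed under subsets. In that case
\[
f(y')\le\KP(y')+h/5\le\KP(y)+h(|X|-1)+h/5<f(y)+h|X|,
\]
a contradiction. So $X\in\cF$, and Step 1 gives $f(y')=y(X)+h|X|$. Thus $f(y)=y(X)\le\KP(y)$.
\end{proof}

\begin{proposition}[Exact Prices]\label{prop:exact}
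For all rational $x\ge0$ and $z>0$ with $z\ge2r\|x\|$,
\[
\Psi(z,x)=\KP(\alpha_1x_1,\dots,\alpha_mx_m)-\beta z .
\]
\end{proposition}

\begin{proof}
Extend the Lipschitz function $f$ of Lemma~\ref{lem:shape} continuously to real vectors. Properties (ii) and (iii) persist, since $\theta=\lim_{x_i\to\infty}\bigl(x_i-(f(x)-f(0,x_{-i}))/\alpha_i\bigr)$ is Lipschitz in $x_{-i}$. In the variables $y_i=\alpha_ix_i$, the slopes in (iii) become $1$, and
\[
|f(x)-\KP(y)|\le1200\eta r\|x\|+\eta r\|x\|\le\|y\|/10 .
\]
Lemma~\ref{lem:rigid} gives $f(x)=\KP(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z=4rB$, and let $t$ be the least power of two that is at least $150z$. For $\|x\|\le2B$, the bids $(Z(t),(z,x))$ are admissible at scale $2^{m+1}t$. Use nominal guards at this scale, and let only $u_g$ and $u_o$ be finite. The pivot receives $g$ if $u_o-u_g<\Psi(z,x)$, and $o$ if $u_o-u_g>\Psi(z,x)$. So binary search finds $\Psi(z,x)$ to within $1/(40B)$, with $O(m+\log B)$ calls to the allocation rule.

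By Proposition~\ref{prop:exact}, $\alpha_i=\Psi(z,\mathbf e_i)-\Psi(z,0)$, where $\mathbf e_i$ is the $i$-th unit vector. We thus obtain rationals $\tilde\alpha_i$ with $|\tilde\alpha_i-\alpha_i|\le1/(20B)$. Set $x_i=s_i/\tilde\alpha_i\le2B$. Then $|\alpha_ix_i-s_i|\le s_i/(10B)$. Since $s(X)\le B$ for all $X\in\cF$,
\[
|\Psi(z,x)-\Psi(z,0)-\KP(s)|\le1/10 .
\]
One more binary search, followed by rounding, gives the integer $\KP(s)$. We make $m+2$ searches in all, and every number used has $O(m+\log B)$ bits.
\end{proof}

\section{The Cost of Truthfulness: Lower Bounds on the Running Time}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Consider matching with a capacity constraint, with a private value for each position and public sizes.
\begin{enumerate}[label=(\alph*)]
\item Under ETH, there are $\delta,\e_0>0$ such that, for every fixed $\e\in(0,\e_0)$, no deterministic truthful $(1-\e)$-approximation runs in time $O(|I|^{\delta/\e})$.
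\item There is no deterministic truthful EPTAS unless $\mathrm{FPT}=\mathrm{W[1]}$.
\item There is no deterministic truthful FPTAS unless $\mathrm{P}=\mathrm{NP}$.
\end{enumerate}
These statements hold even if the time needed to compute payments is not counted.
\end{theorem}

\begin{proof}
Take an $r$-SUM instance with integers $a_1,\dots,a_m$ and target $T$. We may assume that $a_i\le T$ for all $i$ and that $r\le m$. Put $A=1+\sum_ia_i$, $s_i=a_i+A$ and $B=T+rA$. Fewer than $r$ of the $s_i$ always sum to less than $B$. So the answer is yes if and only if $\KP(s)=B$, and Theorem~\ref{thm:main} decides this whenever $\e\le c/r$.

For (a), let $r=\lfloor c/\e\rfloor$, and consider integers with $O(r\log m)$ bits. For fixed $r$, the reduction makes $O(m^2)$ calls on inputs of length $O(m^2)$. A mechanism with the stated running time would solve $r$-SUM in time $O(m^{2\delta/\e+O(1)})$, where the additive constant in the exponent is absolute. For $\delta=c\delta_0/8$ and sufficiently small $\e$, this contradicts (H1).

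For (b) and (c), take $\e=c/r$. An EPTAS would give a fixed-parameter algorithm for $r$-SUM, and an FPTAS would give a polynomial-time algorithm. The claims follow from (H2) and (H3).
\end{proof}

Doron-Arad, Kulik and Shachnai \cite[Theorem~1]{DKS23} give an EPTAS for finding a maximum-profit matching subject to a budget on its total edge cost. Giving edge $(i,j)$ profit $v_{ij}$ and cost $s_i$ yields an EPTAS for our problem. Combining this with Theorems~\ref{thm:ptas} and~\ref{thm:lower} gives the separation.

\begin{corollary}
Assume ETH. For $(1-\e)$-approximating matching with a capacity constraint and private position values, the best exponent of the running time, as $\e\to0$, is $O(1)$ for algorithms and $\Theta(1/\e)$ for deterministic truthful mechanisms.
\end{corollary}

\section{Conclusions}

Deterministic truthful mechanisms can come arbitrarily close to the optimal welfare for capacity-constrained matching in polynomial time. Under ETH, however, the degree of the polynomial must grow linearly in $1/\e$, although it stays bounded for algorithms. The reason is that the prices of any sufficiently accurate mechanism solve a small knapsack problem exactly.

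Several questions remain. Our constant $c$ is very small, and it would be interesting to find the right constant in the exponent. The lower bound uses the approximation guarantee on every profile, so it leaves open whether a universally truthful EPTAS exists for this problem. Finally, Mechanism~\ref{alg:ptas} uses the fact that the size of an ad does not depend on its position. We do not know whether a deterministic truthful PTAS exists for private position values when it does.

\begin{thebibliography}{99}\small

\bibitem{ALW14} A.~Abboud, K.~Lewi and R.~Williams. Losing weight by gaining edges. In \emph{ESA}, 2014. arXiv:1311.3054.

\bibitem{ABMMP22} G.~Aggarwal, K.~Bhawalkar, A.~Mehta, D.~Mohan and A.~Psomas. Simple mechanisms for welfare maximization in rich advertising auctions. In \emph{NeurIPS}, 2022. arXiv:2206.02948.

\bibitem{AMPP09} G.~Aggarwal, S.~Muthukrishnan, D.~P\'al and M.~P\'al. General auction mechanism for search advertising. In \emph{WWW}, 2009. arXiv:0807.1297.

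\bibitem{AKSW20} S.~Assadi, H.~Khandeparkar, R.~R. Saxena and S.~M. Weinberg. Separating the communication complexity of truthful and non-truthful combinatorial auctions. In \emph{STOC}, 2020.

\bibitem{BBCK26} E.~Batziou, G.~Birmpas, G.~Chionas and P.~Krysta. Position auctions with a capacity constraint. arXiv:2605.12040, 2026.

\bibitem{BBGS11} A.~Berger, V.~Bonifaci, F.~Grandoni and G.~Sch\"afer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. \emph{Mathematical Programming}, 128, 2011.

\bibitem{BKV11} P.~Briest, P.~Krysta and B.~V\"ocking. Approximation techniques for utilitarian mechanism design. \emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem{CK05} C.~Chekuri and S.~Khanna. A polynomial time approximation scheme for the multiple knapsack problem. \emph{SIAM Journal on Computing}, 35(3), 2005.

\bibitem{DSS15} A.~Daniely, M.~Schapira and G.~Shahaf. Inapproximability of truthful mechanisms via generalizations of the VC dimension. In \emph{STOC}, 2015. arXiv:1412.6265.

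\bibitem{DG85} G.~Demange and D.~Gale. The strategy structure of two-sided matching markets. \emph{Econometrica}, 53(4), 1985.

\bibitem{Dob09} S.~Dobzinski. A note on the power of truthful approximation mechanisms. arXiv:0907.5219, 2009.

\bibitem{DN10} S.~Dobzinski and N.~Nisan. Mechanisms for multi-unit auctions. \emph{Journal of Artificial Intelligence Research}, 37, 2010.

\bibitem{DN15} S.~Dobzinski and N.~Nisan. Multi-unit auctions: Beyond Roberts. \emph{Journal of Economic Theory}, 156, 2015. arXiv:1004.1449.

\bibitem{DV12} S.~Dobzinski and J.~Vondr\'ak. The computational complexity of truthfulness in combinatorial auctions. In \emph{EC}, 2012. arXiv:1202.2789.

\bibitem{DKS23} I.~Doron-Arad, A.~Kulik and H.~Shachnai. An EPTAS for budgeted matching and budgeted matroid intersection via representative sets. In \emph{ICALP}, 2023. arXiv:2302.05681.

\bibitem{DF95} R.~G. Downey and M.~R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. \emph{Theoretical Computer Science}, 141, 1995.

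\bibitem{EOS07} B.~Edelman, M.~Ostrovsky and M.~Schwarz. Internet advertising and the generalized second-price auction: Selling billions of dollars worth of keywords. \emph{American Economic Review}, 97(1), 2007.

\bibitem{FL81} W.~Fernandez de la Vega and G.~S. Lueker. Bin packing can be solved within $1+\e$ in linear time. \emph{Combinatorica}, 1(4), 1981.

\bibitem{GKLV14} F.~Grandoni, P.~Krysta, S.~Leonardi and C.~Ventre. Utilitarian mechanism design for multiobjective optimization. \emph{SIAM Journal on Computing}, 43(4), 2014.

\bibitem{GNR10} A.~Gupta, V.~Nagarajan and R.~Ravi. Robust and MaxMin optimization under matroid and knapsack uncertainty sets. arXiv:1012.4962, 2010.

\bibitem{LMN03} R.~Lavi, A.~Mu'alem and N.~Nisan. Towards a characterization of truthful combinatorial auctions. In \emph{FOCS}, 2003.

\bibitem{NR07} N.~Nisan and A.~Ronen. Computationally feasible VCG mechanisms. \emph{Journal of Artificial Intelligence Research}, 29, 2007.

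\bibitem{PSS08} C.~Papadimitriou, M.~Schapira and Y.~Singer. On the hardness of being truthful. In \emph{FOCS}, 2008.

\bibitem{PW10} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. In \emph{SODA}, 2010.

\bibitem{Rob79} K.~Roberts. The characterization of implementable choice rules. In J.-J. Laffont, editor, \emph{Aggregation and Revelation of Preferences}. North-Holland, 1979.

\bibitem{Var07} H.~R. Varian. Position auctions. \emph{International Journal of Industrial Organization}, 25(6), 2007.

\end{thebibliography}

\end{document}
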